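# Extensions of Classical Multidimensional Scaling: Local Iteration Counts for Short-Range Distance Data

Claude

*Autonomous unpublished manuscript*

## Summary

Trosset (2002) studied three ways of minimizing the strain criterion over a box of dissimilarity matrices: variable alternation, gradient projection with exact line search, and a limited memory method. We bound how fast these approaches can be when $n$ well-separated points in $\Re^3$ are recovered from their exact distances below a fixed cutoff, near a unique and infinitesimally rigid solution. On every such problem with $n$ large, variable alternation needs at least order $n^{7/3}$ iterations per digit from almost every nearby start. Gradient projection needs at least order $n^{4/3}$, as the start approaches the solution from almost any direction. Both orders are attained on all solid configurations, such as cubic lattices, the second with high probability from a random direction. In this local sense, gradient projection can beat variable alternation by a factor of order $n$ and by no more. On cubic lattices, methods that combine past gradients with bounded coefficients need order $n^{1/3}$ iterations to halve certain small errors, and order $n^{1/3}\log n$ iterations suffice.

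## 1 Introduction

Classical multidimensional scaling (Torgerson, 1952; Gower, 1966) fits a configuration of points to one dissimilarity matrix. Trosset (2000, 2002) allowed that matrix to vary in a convex set and applied the resulting formulation to molecular conformation. He reported that variable alternation is very slow, that gradient projection tends to be much faster, and that a limited memory method can handle hundreds of atoms. His convergence theorems give no rates. This paper determines the powers of $n$ behind these observations, for an exact-data version of his molecular problem.

Throughout, $\Delta=[\delta_{ij}]$ is a matrix of squared dissimilarities and matrix norms are Frobenius norms. Let $J=I-1_n1_n'/n$ and $\tau(\Delta)=-\frac12J\Delta J$. Let $\Omega_n(3)$ be the set of positive semidefinite matrices of rank at most 3. The problem is

$$\begin{array}{ll}\text{minimize}&F(\Delta)=\min_{B\in\Omega_n(3)}\|\tau(\Delta)-B\|^2\\ \text{subject to}&\Delta\in\mathcal C_n.\end{array}\tag{1}$$

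The objective vanishes exactly at the squared distance matrices of configurations in $\Re^3$.

Fix a cutoff $r\ge1$. Positive constants $c,C$ depend only on $r$ and may change from line to line. We write $\asymp$ for equality up to such constants. We always assume that $n$ exceeds a threshold that depends only on $r$.

**Definition 1** *A molecule is a set of atoms $x_1,\dots,x_n\in\Re^3$ with $\sum x_i=0$ and $\|x_i-x_j\|\ge1$ for $i\neq j$. Its configuration matrix is $X$, its squared distance matrix is $\Delta^*$, and $E$ is the set of pairs with $\|x_i-x_j\|\le r$. The box $\mathcal C_n$ is defined by $\delta_{ij}=\delta^*_{ij}$ on $E$ and $r^2\le\delta_{ij}\le\bar\delta_{ij}$ off $E$, for any finite bounds $\bar\delta_{ij}>\delta^*_{ij}$.*

For an $n\times3$ matrix $Z$ with rows $z_i'$, write $e_{ij}=e_{ij}(Z)=(x_i-x_j)'(z_i-z_j)$.

**Definition 2** *A molecule is well posed if $X$ has rank 3, if $\Delta^*$ is the only zero of $F$ in $\mathcal C_n$, and if it is infinitesimally rigid, i.e. $e_{ij}=0$ on $E$ implies $e_{ij}=0$ for all pairs.*

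**Definition 3** *A molecule is solid if its diameter is at most $rn^{1/3}$ and its convex hull has a triangulation, with the atoms as vertices, in which each tetrahedron has diameter at most $r/2$ and volume at least $1/r$.*

For example, an $L\times L\times L$ block of the unit cubic lattice is solid when $r\ge6$.

**Definition 4** *The cost of a sequence $\Delta^k\to\Delta^*$ is $N=1/\log(1/\varrho)$, where $\varrho=\limsup F(\Delta^k)^{1/k}$.*

Thus $N$ is the asymptotic number of iterations needed to divide $F$ by $e$.

*Variable alternation* takes $B^k\in\Omega_n(3)$ nearest to $\tau(\Delta^k)$, then takes $\Delta^{k+1}\in\mathcal C_n$ to minimize $\|\tau(\Delta)-B^k\|$. *Gradient projection* takes $\Delta^{k+1}=P(\Delta^k-t_k\nabla F(\Delta^k))$, where $P$ is projection into $\mathcal C_n$ and $t_k\ge0$ globally minimizes the resulting value of $F$. (This is equation (25) of Trosset, 2002, with the sign dictated by his equation (24).)

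Our main results are summarized below. The first two rows bound the cost. The third counts the iterations needed to halve a small error.

| Method | Lower bound | Upper bound for solid molecules |
|---|---|---|
| Variable alternation | $cn^{7/3}$: every well-posed molecule, almost every nearby start | $Cn^{7/3}$: every nearby start |
| Gradient projection, as the start tends to $\Delta^*$ | $cn^{4/3}$: every well-posed molecule, almost every direction | $Cn^{4/3}$: a random direction, with high probability |
| Combinations of past gradients | $cn^{1/3}$: cubic lattices, one direction, bounded coefficients | $Cn^{1/3}\log n$: every nearby start |

On solid molecules the Hessian has condition number of order $n^{7/3}$. The standard estimates therefore give $n^{7/3}$ iterations for steepest descent and $n^{7/6}$ for conjugate gradients. The smaller exponents in the table come from gaps in the spectrum.

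Several earlier results express local rates through eigenvalues. Lewis and Malick (2008) did so for alternating projections on manifolds. Vu, Chunikhina, and Raich (2022) did so for matrix completion, and evaluated the rate under random sampling. For steepest descent on a quadratic, Akaike (1959) found the limiting zigzag. Yu (2023) determined its essential best rate, and showed that the average rate can be fast when there are no intermediate eigenvalues. We use Akaike's theory, but we must also show that a random start attains the order of the best rate, and that this persists for the nonquadratic function $F$.

On the geometric side, Javanmard and Montanari (2013) bounded the noise sensitivity of localization from short-range distances. Our splitting of the symmetric matrices, and our use of dilations and of chains along segments, have counterparts in their work. We know of no previous determination of the exponents above.

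Section 2 describes the Hessian of Problem (1). Sections 3 and 4 treat variable alternation and gradient projection. Section 5 treats methods that remember past gradients, and Section 6 discusses what remains open.

## 2 Curvature near a Solution

Assume that $X$ has rank 3. Let $\mathcal K$ be the space of symmetric matrices supported on the diagonal and on $E$, the known entries. Let $\mathcal M$ be its orthogonal complement, the missing entries. Then $\mathcal C_n$ is a neighborhood of $\Delta^*$ in $\Delta^*+\mathcal M$.

Let $\Pi$ be the orthogonal projector onto the span of $1_n$ and the columns of $X$, and let $Q=I-\Pi$. The space $\mathcal T$ of symmetric $S$ with $QSQ=0$ has dimension $4n-6$. We denote orthogonal projections by $P_{\mathcal K},P_{\mathcal M},P_{\mathcal T}$, so that $P_{\mathcal T}S=S-QSQ$.

The three positive eigenvalues of $\tau(\Delta^*)=XX'$ are separated from the others. Hence, for small $W\in\mathcal M$, the point of $\Omega_n(3)$ nearest to $\tau(\Delta^*+W)$ is analytic in $W$. By first-order perturbation theory it equals

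$$XX'-\tfrac12(JWJ-QWQ)+O(\|W\|^2).\tag{2}$$

Unlike $c$ and $C$, the constants in $O$-terms may depend on the molecule. It follows that $f(W)=2F(\Delta^*+W)$ is analytic near $0$ and

$$f(W)=\tfrac12\langle W,HW\rangle+O(\|W\|^3),\qquad HW=P_{\mathcal M}(QWQ).$$

We study $H$ through the operator $A=P_{\mathcal T}P_{\mathcal K}$ on $\mathcal T$. Both operators have their spectra in $[0,1]$. Because $I-H=P_{\mathcal M}P_{\mathcal T}$ on $\mathcal M$ and $I-A=P_{\mathcal T}P_{\mathcal M}$ on $\mathcal T$, they have the same eigenvalues below 1, with multiplicities. Moreover,

$$HP_{\mathcal M}S=P_{\mathcal M}AS\qquad(S\in\mathcal T).\tag{3}$$

The members of $\mathcal T$ are the matrices with entries $S_{ij}=\phi_i+\phi_j+e_{ij}(Z)$, where $\phi\in\Re^n$. In this representation,

$$\langle S,AS\rangle=\|P_{\mathcal K}S\|^2=4\|\phi\|^2+2\sum_E(\phi_i+\phi_j+e_{ij})^2.\tag{4}$$

We also use the following elementary facts, for symmetric $R$ and $y\in\Re^n$:

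$$\|P_{\mathcal T}R\|^2=2\|\Pi R\|^2-\|\Pi R\Pi\|^2,\qquad\|\Pi y\|^2\le\|y\|^2\sum_{i:\,y_i\ne0}\Pi_{ii}.\tag{5}$$

Since atoms are separated, each belongs to at most $C$ pairs in $E$. A ball of radius $cn^{1/3}$ contains at most half of the atoms, so

$$\|XX'\|\ge3^{-1/2}\sum\|x_i\|^2\ge cn^{5/3}.\tag{6}$$

Finally, define

$$\mu=\min_{0\ne W\in\mathcal M}\frac{\|QWQ\|^2}{\|W\|^2},\qquad\tilde\mu=\min_{0\ne W\in\mathcal M}\frac{\|QWQ\|^2}{\|JWJ\|^2}.$$

The first is the least eigenvalue of $H$. The second is well defined because $\tau$ is injective on hollow matrices.

**Theorem 1** *For every well-posed molecule, $0<\mu\le\tilde\mu\le Cn^{-7/3}$. The largest eigenvalue of $H$ is 1, and some eigenvalue $\nu$ satisfies $\nu(1-\nu)\ge1/(n+1)$.*

**Proof:** The kernel of $H$ is $\mathcal M\cap\mathcal T$, which is trivial by (4) and infinitesimal rigidity. Also $\|JWJ\|\le\|W\|$, so $0<\mu\le\tilde\mu$.

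Take $W=P_{\mathcal M}\Delta^*$. We have $Q\Delta^*Q=0$ and $\|P_{\mathcal K}\Delta^*\|\le C\sqrt n$, so $\|QWQ\|\le C\sqrt n$. By (6), $\|JWJ\|\ge2\|XX'\|-C\sqrt n\ge cn^{5/3}$. This bounds $\tilde\mu$.

The eigenvalue 1 occurs because $\dim\mathcal M>\dim\mathcal T$.

Since $\operatorname{tr}\Pi=4$, averaging gives an atom $i$ such that the sum of $\Pi_{jj}$ over $i$ and its neighbors is at most $1/4$. Let $S\in\mathcal T$ have $Z=0$ and $\phi$ equal to the $i$th coordinate vector, and let $R=P_{\mathcal K}S$. Then $\|S\|^2=2n+2$ and $\|R\|^2\ge4$. Every column of $R$ is supported on $i$ and its neighbors, so (5) gives $\|AS\|^2\le\|R\|^2/2$. Thus
$$\langle S,A(I-A)S\rangle\ge\|R\|^2/2\ge\|S\|^2/(n+1),$$
which produces $\nu$. □

For solid molecules we can locate the whole spectrum. The first step bounds changes in long distances by changes in short ones.

**Lemma 1** *For a solid molecule and every $Z$, we have $\sum_{i,j}e_{ij}^2\le Cn^{7/3}\sum_Ee_{ij}^2$.*

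**Proof:** Put $L=n^{1/3}$. Extend $x_i\mapsto z_i$ to a continuous map that is affine on each tetrahedron $t$, and let $G_t$ be the symmetric part of its Jacobian there. Each edge of $t$ satisfies $e_{ij}=(x_i-x_j)'G_t(x_i-x_j)$. These six equations determine $G_t$, with a bound that is uniform over the shapes allowed by Definition 3. Each edge lies in at most $C$ tetrahedra. Hence $\sum_t\|G_t\|^2\le C\sum_Ee_{ij}^2$.

For an arbitrary pair, $e_{ij}$ is $\|x_i-x_j\|$ times the integral of $v'G_tv$ along the segment $[x_i,x_j]$, where $v$ is its unit direction. By a volume count, the segment meets at most $CL$ tetrahedra. The Cauchy–Schwarz inequality then gives
$$e_{ij}^2\le CL^3\sum_{t\text{ meets }[x_i,x_j]}\|G_t\|^2.$$

It remains to show that each $t$ meets at most $CnL$ segments. Fix $y_0\in t$. Suppose that $[x_i,x_j]$ contains $y\in t$, with $x_i$ the endpoint farther from $y$. Then $x_j=y+s(y-x_i)$ for some $s\in[0,1]$, so $x_j$ is within distance $r$ of the segment $[y_0,2y_0-x_i]$. For each $i$, at most $CL$ atoms have this property. Summation gives the factor $CnL^4=Cn^{7/3}$. □

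**Theorem 2** *A solid molecule is well posed, and $H$ has exactly $4n-6$ eigenvalues $\lambda_1\ge\dots\ge\lambda_{4n-6}$ different from 1. They satisfy*

$$cn^{-7/3}\le\lambda_{4n-6}\le\lambda_{n+1}\le Cn^{-5/3},\qquad 1/n\le\lambda_n\le\lambda_1\le C/n.\tag{7}$$

*Furthermore, $\lambda_1,\dots,\lambda_n$ include two groups, each of at least $cn$ eigenvalues, that are separated by at least $1/(2n)$.*

**Proof:** Two tetrahedra with a common face have five vertices, all of whose distances are known. Any two tetrahedra are joined by a chain of such pairs, so the known distances determine the configuration up to congruence. Lemma 1 gives infinitesimal rigidity.

For small $\epsilon$ depending on $r$, a slab of width $\epsilon n^{1/3}$ contains at most half of the atoms. Hence $X'X\succeq cn^{5/3}I$. Write $\Pi_{ij}=y_i'y_j$, where $y_i=(n^{-1/2},(X'X)^{-1/2}x_i)$. Then

$$1/n\le\Pi_{ii}\le C/n,\qquad\|y_i-y_j\|\le Cn^{-5/6}\ \text{ on }E.\tag{8}$$

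We now prove (7) for the eigenvalues of $A$, which suffices.

By (5) and (8), $\|P_{\mathcal T}R\|^2\le C\|R\|^2/n$ for $R\in\mathcal K$. This bounds $\lambda_1$.

By (4), $\|\phi\|^2+\sum_Ee_{ij}^2\le C\|P_{\mathcal K}S\|^2$. Together with Lemma 1, this gives
$$\|S\|^2\le8n\|\phi\|^2+2\sum_{i,j}e_{ij}^2\le Cn^{7/3}\|P_{\mathcal K}S\|^2,$$
which bounds $\lambda_{4n-6}$.

On the $n$-dimensional subspace where $Z=0$, we have $\|S\|^2\le4n\|\phi\|^2\le n\|P_{\mathcal K}S\|^2$. Hence $\lambda_n\ge1/n$.

The subspace where $\phi=0$ has codimension $n$. Represent one of its members by the $Z$ of least norm. This $Z$ is orthogonal to the infinitesimal rigid motions, so $1_n'Z=0$ and $X'Z$ is symmetric. Therefore
$$\|S\|^2\ge\|JSJ\|^2=2\|XZ'\|^2+2\|X'Z\|^2\ge cn^{5/3}\|Z\|^2,$$
whereas $\|P_{\mathcal K}S\|^2\le C\|Z\|^2$. This bounds $\lambda_{n+1}$.

To prove the last assertion, note that the $\lambda_i$ are also the nonzero eigenvalues of the form $\|P_{\mathcal T}R\|^2$ on $\mathcal K$. Define $\Gamma:\mathcal K\to\Re^n$ by $(\Gamma R)_j=(2\Pi_{jj})^{1/2}\sum_iR_{ij}$. Because $\|\Pi R\|^2=\sum_j\|\sum_iR_{ij}y_i\|^2$, (8) gives
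$$\big|\,2\|\Pi R\|^2-\|\Gamma R\|^2\big|\le Cn^{-4/3}\|R\|^2.$$
The form $\|\Pi R\Pi\|^2$ has rank at most 10. Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $\Gamma\Gamma^*$, and put $\gamma_i=0$ for $i>n$. Weyl's inequalities yield
$$\gamma_{i+10}-Cn^{-4/3}\le\lambda_i\le\gamma_i+Cn^{-4/3}.$$
Since $\gamma_1\le C/n$, we obtain $\sum_{i\le n}|\lambda_i-\gamma_i|\le Cn^{-1/3}$, and then $\sum_{i\le n}(\lambda_i-\gamma_i)^2\le Cn^{-4/3}$.

With $\psi_i=\Pi_{ii}^{1/2}v_i$, direct calculation gives $\|\Gamma^*v\|^2=2\|\psi\|^2+\sum_E(\psi_i+\psi_j)^2$. Thus $\Gamma\Gamma^*$ has at least $n$ off-diagonal entries that are no smaller than $1/n$. Let $\bar\lambda$ be a median of $\lambda_1,\dots,\lambda_n$. Then
$$\sum_{i\le n}(\gamma_i-\bar\lambda)^2=\|\Gamma\Gamma^*-\bar\lambda I\|^2\ge1/n,$$
and so $\sum_{i\le n}(\lambda_i-\bar\lambda)^2\ge1/(2n)$. The eigenvalues within $1/(2n)$ of $\bar\lambda$ contribute at most $1/(4n)$ to this sum, and every term is at most $C/n^2$. Hence at least $cn$ eigenvalues lie farther than $1/(2n)$ from $\bar\lambda$ on one side. These form one group, and the half on the other side of the median forms the other. □

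## 3 Convergence of Variable Alternation

**Theorem 3** *For a well-posed molecule, $\Delta^*$ has a neighborhood in $\mathcal C_n$ in which variable alternation converges with cost $N\le1/(2\tilde\mu)$ from every start, and with cost*
$$N\ge\frac1{2\tilde\mu}-\frac12\ge cn^{7/3}$$
*from almost every start. For a solid molecule, $N\le Cn^{7/3}$.*

**Proof:** In this proof, give $\mathcal M$ the inner product $\langle JVJ,JWJ\rangle$. Let $\tilde H$ be the self-adjoint operator that represents the form $\|QWQ\|^2$. Its least eigenvalue is $\tilde\mu$ and its largest is at most 1. Near $\Delta^*$ no inequality constraint is active. By (2), one iteration is therefore an analytic map $\Psi$ of the error $W$, with derivative $I-\tilde H$ at $0$.

Let $\alpha=1-\tilde\mu$, and let $\alpha'<\alpha$ be the next largest eigenvalue of $I-\tilde H$ (zero if there is none). Choose $\epsilon<\min\{\tilde\mu,(\alpha-\alpha')/4\}$, and a ball about $0$ on which $D\Psi$ is within $\epsilon$ of $I-\tilde H$ in operator norm. Every orbit in the ball tends to $0$, with $\limsup\|W_k\|^{1/k}\le\alpha$.

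Consider two distinct starts whose difference lies in the eigenspace of $\alpha$. Split the difference of their orbits as $D_k+D_k^\perp$, with $D_k$ in that eigenspace. If $\|D_k^\perp\|\le\|D_k\|$, then
$$\|D_{k+1}\|\ge(\alpha-2\epsilon_k)\|D_k\|,\qquad\|D^\perp_{k+1}\|\le(\alpha'+2\epsilon)\|D_k\|,$$
where $\epsilon_k\le\epsilon$ and $\epsilon_k\to0$. The condition $\|D_k^\perp\|\le\|D_k\|$ therefore persists, and $\liminf\|D_k\|^{1/k}\ge\alpha$.

It follows that each line parallel to a fixed eigenvector of $\alpha$ contains at most one start with $\limsup\|W_k\|^{1/k}<\alpha$. By Fubini's theorem, $\varrho=\alpha^2$ for almost every start. The stated bounds follow from $\tilde\mu\le\log(1/\alpha)\le\tilde\mu/\alpha$ and Theorems 1 and 2. □

The same exponent appears far from the solution. The next result also allows interval data, such as those used in Trosset's experiments, and assumes no rigidity.

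**Theorem 4** *For any molecule, replace $\mathcal C_n$ by any box of dissimilarity matrices that contains $\Delta^*$ and whose lower bounds are at most $r^2$. Start variable alternation at $\Delta^0=P(\Delta^*/4)$, which represents the molecule at half its size. Then $\|\tau(\Delta^k)\|\le\frac12\|\tau(\Delta^*)\|$ for all $k\le cn^{7/3}$.*

**Proof:** The projection changes only entries with $\delta^*_{ij}<4r^2$. There are at most $Cn$ of them, and each changes by at most $r^2$. Hence $\|\tau(\Delta^0)-XX'/4\|^2\le Cn$ and $F(\Delta^0)\le Cn$.

Because $\tau(\Delta^{k+1})$ is the projection of $B^k$ into a convex set that contains $\tau(\Delta^k)$,
$$\|\tau(\Delta^{k+1})-\tau(\Delta^k)\|^2\le F(\Delta^k)-F(\Delta^{k+1}).$$
Summing and applying the Cauchy–Schwarz inequality gives $\|\tau(\Delta^k)-\tau(\Delta^0)\|\le C\sqrt{kn}$. Now use (6). □

## 4 Convergence of Gradient Projection

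Fix a well-posed molecule. For $0\ne U\in\mathcal M$, let $N^-(U)$ and $N^+(U)$ be the lower and upper limits, as $\rho\downarrow0$, of the cost of gradient projection from $\Delta^*+\rho U$. We bound them using quantities that are monotone for the quadratic model and nearly monotone for $F$.

### 4.1 The Quadratic Model

For $W\ne0$, put
$$u=\frac{HW}{\|HW\|},\qquad m=\langle u,Hu\rangle,\qquad\sigma=\|(H-m)u\|.$$
The squared norms of the components of $u$ in the eigenspaces of $H$ form a probability distribution on the spectrum, with mean $m$ and variance $\sigma^2$.

Exact line search on the model is the map $\Phi W=W-HW/m$. With $\|W\|_H^2=\langle W,HW\rangle$, it multiplies the model objective by

$$\theta=\frac{\|\Phi W\|_H^2}{\|W\|_H^2}=1-\frac1{m\langle u,H^{-1}u\rangle}\le1-\frac\mu m.\tag{9}$$

A subscript $+$ denotes a value at $\Phi W$. If $\sigma>0$, then
$$u_+=(m-H)u/\sigma,\qquad\langle u_+,u\rangle=0,\qquad\langle Hu_+,u\rangle=-\sigma.$$
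Splitting $Hu_+$ along $u$, $u_+$ and their orthogonal complement gives

$$\sigma_+^2=\sigma^2+\sigma^{-2}\min_q\|q(H)u\|^2,\tag{10}$$

where $q$ ranges over monic quadratic polynomials.

The following lemma is known (Akaike, 1959; Pronzato, Wynn, and Zhigljavsky, 2006; Yu, 2023). We include a short proof of the form that we need. Call $U$ *full* if its components in the eigenspaces of $\mu$ and of 1 are both nonzero.

**Lemma 2** *Let $U$ be full, and let a subscript $k$ denote a value at $\Phi^kU$. Then $\sigma_k$ increases to a limit $\sigma_\infty$, and $\theta_k$ increases to $\sigma_\infty^2/(\sigma_\infty^2+\mu)$. For each eigenvalue $\nu\in(\mu,1)$ and almost every $U$, we have $2\sigma_\infty^2\ge(\nu-\mu)(1-\nu)$.*

**Proof:** Monotonicity of $\sigma$ follows from (10). Orthogonality of successive gradients gives $\langle\Phi^2W,HW\rangle=\|\Phi W\|_H^2$. The Cauchy–Schwarz inequality then gives $\theta_+\ge\theta$.

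We have $u_{k+2}=(H-m_k)(H-m_{k+1})u_k/(\sigma_k\sigma_{k+1})$ and $\langle u_{k+2},u_k\rangle=\sigma_k/\sigma_{k+1}\to1$. Hence $u_{k+2}-u_k\to0$. A limit point of $\{u_{2k}\}$ has positive variance, so it involves at least two eigenvalues. It follows that every limit point $(m,m')$ of $\{(m_{2k},m_{2k+1})\}$ satisfies
$$(\lambda-m)(\lambda-m')-\sigma_\infty^2\equiv(\lambda-\alpha)(\lambda-\alpha')$$
for two eigenvalues $\alpha<\alpha'$. There are finitely many such points and consecutive terms of the sequence become close, so the sequence converges.

In the limit, two steps multiply the component of $u_{2k}$ at $\lambda$ by $1+(\lambda-\alpha)(\lambda-\alpha')/\sigma_\infty^2$. If that component never vanishes, then this factor has modulus at most 1. The extreme components never vanish, because $\mu<m_k<1$. Hence $\alpha=\mu$, $\alpha'=1$, and $mm'=\sigma_\infty^2+\mu$. Each step multiplies the norm of the gradient by $\sigma_k/m_k$, which identifies the limit of $\theta_k$.

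The same bound on the factor at $\lambda=\nu$ is the last assertion, provided that $U$ has a component at $\nu$ and no $m_k$ equals $\nu$. Each $m_k$ is a rational function of $U$. It is not constant, since on the sum of the two extreme eigenspaces it equals $m_0$ or $1+\mu-m_0$. The exceptional set is therefore null. □

### 4.2 The Lower Bound

Let $W_k=\Delta^k-\Delta^*$ be the errors of gradient projection for $F$ itself. Since $\Delta^*$ is the only zero of $F$ in a compact box, a sufficiently low level set lies in a small ball about $\Delta^*$. Even a global line search therefore ends in that ball, where no inequality constraint is active. Thus $W_{k+1}=W_k-t\nabla f(W_k)$ for some $t$, with $\|W_{k+1}\|=O(\|W_k\|)$ and $\nabla f(W_{k+1})\perp\nabla f(W_k)$. Expanding the last condition gives $t=1/m+O(\|W_k\|)$. Consequently

$$W_{k+1}=\Phi W_k+O(\|W_k\|^2),\qquad\frac{F(\Delta^{k+1})}{F(\Delta^k)}=\theta(W_k)+O(\|W_k\|).\tag{11}$$

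By (9), every nearby start has cost at most $1/\mu$, and $\sum_k\|W_k\|=O(\|W_0\|)$.

**Lemma 3** *Let $U$ be full and $W_0=\rho U$. Fix $j\ge0$ and $0<\sigma_*<\sigma(\Phi^jU)$. Let $h$ be locally Lipschitz and homogeneous of degree zero on the cone $\{\sigma>0\}$. For small $\rho$ and all $k\ge j$,*
$$\sigma(W_k)\ge\sigma_*,\qquad h(W_{k+1})=h(\Phi W_k)+O(\|W_k\|).$$
*If $h(\Phi W)\le h(W)$ whenever $\sigma(W)\ge\sigma_*$, then $\sup_{k\ge j}h(W_k)\le h(\Phi^jU)+o(1)$ as $\rho\downarrow0$.*

**Proof:** By (11), $W_j/\rho\to\Phi^jU$. If $\sigma(W_k)\ge\sigma_*$, then $\|\Phi W_k\|\ge\sigma_*\mu\|W_k\|$. The directions of $W_{k+1}$ and $\Phi W_k$ then differ by $O(\|W_k\|)$. Both lie in the compact part of the unit sphere where $\sigma\ge\sigma_*/2$, on which $h$ and $\sigma$ are Lipschitz.

The errors committed in $h$ and $\sigma$ therefore sum to $O(\rho)$. Since $\sigma$ does not decrease under $\Phi$, induction gives $\sigma(W_k)\ge\sigma_*$ for all $k\ge j$. The assertions about $h$ follow. □

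Apply Lemma 3 with $h=-\theta$ and let $j$ increase. By (11) and Lemma 2, the lower limit of $\varrho$ is at least $\sigma_\infty^2/(\sigma_\infty^2+\mu)$. Hence, for every full $U$ and every $j$,

$$N^-(U)\ge\sigma_\infty^2/\mu\ge\sigma_j^2/\mu.\tag{12}$$

**Theorem 5** *For every well-posed molecule and almost every $U\in\mathcal M$,*
$$N^-(U)\ge\frac1{3n\mu}\ge cn^{4/3}.$$
*In particular, $N^-(U)$ is at least $2/(3n)$ times the cost of variable alternation from any sufficiently near start.*

**Proof:** Take $\nu$ from Theorem 1. Then $(\nu-\mu)(1-\nu)\ge1/(n+1)-\mu\ge2/(3n)$. Apply Lemma 2 and (12). The comparison follows from Theorem 3 and $\mu\le\tilde\mu$. □

### 4.3 Attainment

To prove that Theorem 5 is sharp, we must keep the variance small forever. A gap in the spectrum makes this possible.

Suppose that the spectrum of $H$ lies in $[\mu,b]\cup\{1\}$, with $b\le1/10$. Let $w$ be the mass at 1 of the distribution defined by $u$. Let $a$ and $s^2$ be its mean and variance conditional on $[\mu,b]$. When $\sigma>0$,

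$$\sigma^2=(1-w)\big[w(1-a)^2+s^2\big],\qquad w_+=\frac{w(1-w)^2(1-a)^2}{\sigma^2}\le1-w.\tag{13}$$

**Lemma 4** *Under this assumption, for every full $U$ and every $j$,*
$$N^+(U)\le8v/\mu,\qquad\text{where }v=\sigma_j^2+6b+2b^2/\sigma_j^2.$$

**Proof:** Taking $q(\lambda)=(\lambda-1)(\lambda-a)$ in (10) gives

$$\sigma_+^2-\sigma^2\le(1-w)s^2/\sigma^2.\tag{14}$$

Suppose first that $\sigma^2\ge3b$. Since $\sigma^2\le w+b^2$, we have $w\ge2b$. Since $w\le m\le w+b$, it follows that $2b\le m\le3w/2$. By (13) and (14),
$$\sigma_+^2-\sigma^2\le\frac{s^2}{w(1-b)^2}\le\frac{2s^2}{m}.$$
The step reweights the conditional distribution by $(m-\lambda)^2$. If $\lambda,\lambda'$ are independent draws from that distribution, then
$$a-a_+=\frac{\mathrm E\big[(\lambda-\lambda')^2(2m-\lambda-\lambda')\big]}{2\,\mathrm E\big[(m-\lambda)^2\big]}\ge\frac{s^2}m.$$
Thus $\sigma^2+2a$ does not increase: any growth of the variance is paid for by a fall in the conditional mean.

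Now put $\sigma_*^2=\sigma_j^2/2$. If $\sigma_*^2\le\sigma^2<3b$, then (14) gives $\sigma_+^2+2a_+\le5b+b^2/\sigma_*^2$. The function
$$h=\max\{\sigma^2+2a,\ 5b+b^2/\sigma_*^2\}$$
therefore does not increase under $\Phi$ when $\sigma\ge\sigma_*$. Also $h(\Phi^jU)\le v-b$. By Lemma 3, $\sigma(W_k)^2\le v$ for all $k\ge j$ when $\rho$ is small.

By (13) and Lemma 3, of any two consecutive iterates beyond the $j$th, one has $w\le0.55$. For that iterate, (13) gives $w\le3v$, so $m\le4v$. Equations (9) and (11) now yield $\varrho^2\le1-\mu/(4v)$. □

**Theorem 6** *Let the molecule be solid.*

*(a) If $U$ is a standard Gaussian element of $\mathcal M$, then, with probability at least $1-e^{-cn}$,*
$$N^-(U)\asymp N^+(U)\asymp n^{4/3}.$$

*(b) For each $\kappa\in[1/n,1/10]$, there is a nonempty open set of directions $U$ for which $N^-(U)\asymp N^+(U)\asymp\kappa n^{7/3}$.*

**Proof:** By Theorems 1 and 2, $\mu\asymp n^{-7/3}$ and we may take $b=C/n$. By (12) and Lemma 4, if $U$ is full and some $\sigma_j^2$ is at least $c/n$, then $N^\pm(U)\asymp\sigma_j^2n^{7/3}$.

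For (b), take the full directions with $\kappa<\sigma_0^2<2\kappa$. They form an open set. It is nonempty because mixtures of the two extreme eigenvectors realize every variance in $(0,(1-\mu)^2/4)$.

For (a), let $\xi_i$ be the coordinates of $U$ in an eigenbasis of $H$. Consider four sets of indices: those of the eigenvalue 1, those of all other eigenvalues, and the two groups in Theorem 2. Each has at least $cn$ members. With probability at least $1-e^{-cn}$, the direction $U$ is full and the sum of $\xi_i^2$ over each set is within a factor 2 of its size. We work on this event.

The initial distribution has weights proportional to $\lambda_i^2\xi_i^2$. Their total is of order $n^2$ at the eigenvalue 1 and of order $1/n$ elsewhere. Thus $1-w_0\asymp n^{-3}$, and (13) gives $\sigma_0^2\asymp n^{-3}$ and $w_1\asymp n^{-3}$.

After one step, the conditional weights are proportional to $(m_0-\lambda_i)^2\lambda_i^2\xi_i^2$, where $m_0-\lambda_i\asymp1$. Each of the two groups therefore has conditional mass at least $c$. Hence $s_1^2\asymp n^{-2}$. Applying (13) again gives successively
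$$\sigma_1^2\asymp n^{-2},\qquad w_2\asymp n^{-1},\qquad\sigma_2^2\asymp n^{-1}.$$
Take $j=2$. □

## 5 Methods That Remember Past Gradients

Consider iterations of the form

$$W_k=W_0+\sum_{j<k}c_{kj}\nabla f(W_j),\tag{15}$$

where the coefficients may depend on the past in any way. Conjugate gradient methods have this form when applied to the missing entries. So does limited memory BFGS with scalar initial matrices, whatever its memory.

Following Nemirovsky and Yudin (1983), we seek an error that can be corrected only as information spreads. The difficulty is that $H$ is dense, because it involves $\Pi$. We use symmetry to cancel its long-range part.

**Theorem 7** *Let the molecule be an $L\times L\times L$ block of the unit cubic lattice, with $L=n^{1/3}\ge20$ even and $r\ge6$. There is a nonzero $U\in\mathcal M$ such that*
$$\|q(H)U\|\ge\tfrac9{16}\|U\|$$
*for every polynomial $q$ of degree at most $L/(10r)$ with $q(0)=1$. Consequently, if $W_0=\rho U$ and the coefficients in (15) remain bounded as $\rho\downarrow0$, then $\liminf_{\rho\downarrow0}\|W_k\|/\|W_0\|\ge9/16$ for every $k\le L/(10r)$.*

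**Proof:** The three coordinate reflections permute the atoms. These permutations preserve $E$ and commute with $\Pi$. Call a symmetric matrix *odd* if each of them, applied to rows and columns, changes its sign. The projections $P_{\mathcal K}$ and $P_{\mathcal T}$ preserve oddness.

Any two of the four vectors that span the range of $\Pi$, namely $1_n$ and the columns of $X$, are both fixed by one of the reflections. Hence $\Pi R\Pi=0$ for odd $R$, and

$$P_{\mathcal T}R=\Pi R+R\Pi.\tag{16}$$

Put $\psi_i=\operatorname{sign}(x_{i2}x_{i3})$ and $S_{ij}=(x_{i1}-x_{j1})(\psi_i-\psi_j)$. This matrix is odd and belongs to $\mathcal T$. It describes four columns of the block sliding in alternating directions along the first axis. Let $U=P_{\mathcal M}S$. Let $V_j$ be the set of atoms whose second and third coordinates both exceed $jr$ in absolute value.

We claim that, for $j\ge1$, the rows of the odd matrix $R_j=P_{\mathcal K}A^{j-1}S$ indexed by $V_j$ vanish. This holds for $j=1$, because an atom of $V_1$ has the same $\psi$ as its neighbors. If it holds for $j$, then (16) shows that $A^jS=P_{\mathcal T}R_j$ vanishes on $V_j\times V_j$. An atom of $V_{j+1}$ has all of its neighbors in $V_j$, so the claim holds for $j+1$.

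Let $q$ have degree $k$, which we may assume is positive. Then $q(A)S$ agrees with $S$ on $V_k\times V_k$. The nonzero entries of $S$ in this block are all missing entries. By (3), $q(H)U=P_{\mathcal M}q(A)S$ also agrees with $S$ there.

The set $V_k$ contains a fraction $\eta\ge(1-(2kr+1)/L)^2\ge9/16$ of the atoms. By the product structure of the lattice, the block carries the fraction $\eta^2$ of $\|S\|^2$. Therefore $\|q(H)U\|\ge\eta\|S\|\ge\eta\|U\|$.

Finally, along any sequence $\rho\downarrow0$ on which the coefficients converge, $W_k/\rho$ tends to $q(H)U$ for some admissible $q$. □

This bound is sharp up to a logarithm. The construction adapts the usual polynomials for clustered spectra (Axelsson and Lindskog, 1986). Cycles of step lengths were used to exploit spectral gaps by Oymak (2021).

**Theorem 8** *For a solid molecule, there are $k\le Cn^{1/3}\log n$ positive numbers $t_1,\dots,t_k$ such that the successive steps $W\mapsto W-t_j\nabla f(W)$ remain feasible and at least halve $\|W\|$, for all sufficiently small $W\in\mathcal M$.*

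**Proof:** By (7), the spectrum lies in $[\mu,\beta]\cup[1/n,b]\cup\{1\}$, with $\beta/\mu\le Cn^{2/3}$ and $b=C/n$. A scaled Chebyshev polynomial $q_1$ of degree $k_1\le Cn^{1/3}$ has $q_1(0)=1$, has its roots in $[\mu,\beta]$, and satisfies $|q_1|\le1/4$ on that interval. On $[1/n,b]$ it satisfies $|q_1|\le(b/\mu)^{k_1}$. Put
$$q(\lambda)=(1-\lambda)\,q_1(\lambda)\,(1-\lambda/b)^{k_2},\qquad k_2=\lceil nb\,(k_1\log(b/\mu)+2)\rceil.$$
The last factor is at most $e^{-k_2/(nb)}$ on $[1/n,b]$, so $|q|\le1/4$ on the spectrum. Let the $t_j$ be the reciprocals of the roots of $q$. The composition of the steps is a smooth map that fixes $0$ and has derivative $q(H)$ there. □

On the quadratic model, conjugate gradients do at least as well as this polynomial in the norm $\|\cdot\|_H$. So does limited memory BFGS with exact line searches, which generates the same iterates (Nocedal, 1980).

## 6 Discussion

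For solid molecules with exact short-range data, our results make several of Trosset's observations precise:

1. The objective has little curvature in only $4n-6$ of its roughly $n^2/2$ free directions. In all the others, the curvature of $f$ is exactly 1.
2. Variable alternation has cost of order $n^{7/3}$. No well-posed molecule does better, except from a null set of nearby starts.
3. From a random direction, gradient projection is faster by a factor of order $n$, which is the most that Theorem 5 permits. The gain depends on the start: on an open set of directions it is only a constant factor.
4. Better combinations of gradients save a further factor of $n$, up to a logarithm. On cubic lattices, no method of the form (15) with bounded coefficients saves more in the worst case.

Several questions remain. Apart from Theorem 4, our results are local and concern exact distances, and we have not estimated the neighborhoods in which they hold. Theorem 6(a) concerns isotropic perturbations rather than starts produced by a particular heuristic. We have not proved an upper bound for the L-BFGS-B algorithm (Byrd, Lu, Nocedal, and Zhu, 1995) with its inexact line search. Finally, a factor of $\log n$ separates Theorems 7 and 8. It is the price of suppressing the $n$ eigenvalues of order $1/n$, and we do not know whether it is necessary.
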